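# Strategyproof Fair Learning and the Axioms of Cardinal Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

Welfare-based fair learning maximizes a weighted $p$-power-mean of group utilities. This objective is justified by normative axioms, but it is computed from data that the groups themselves supply. We ask which objectives survive when groups may lie, and the learner may respond by withholding service or charging fees.

Suppose the learner chooses deterministically among finitely many, and at least three, models. Suppose also that utilities are unrestricted in an interval $(0,r)$ and that at least three groups influence the choice. We prove that every strategyproof, unanimous learner that leaves each group at least its utility for its worst model maximizes $\sum_i\varphi_i(u_i)$, where $1/\varphi_i'$ is concave and nondecreasing for each influential group. If the choice does not depend on the unit of utility, the learner *maximizes a weighted power mean with $0\le p\le 1$*. Each such objective is implemented by a unique system of penalties on the influential groups. These systems interpolate between the VCG mechanism ($p=1$) and the partial allocation mechanism ($p=0$).

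Over lotteries of models, the penalties leave each group a $(1-p)^{1/p}$ fraction of its utility. For $g$ equally weighted groups, the best worst-case welfare ratio of any randomized strategyproof learner is $\Theta(\min\{\frac1{1-p},\log g\})$ for $0\le p\le1$, and exactly $g$ for $p<0$. For binary classification with bounded VC dimension and $0\le p\le 1$, the loss vanishes as the group weights tend to zero.

## 1 INTRODUCTION

Cardinal approaches to fair machine learning score a model by aggregating the utilities $\boldsymbol u$ that it gives to $g$ groups. Cousins [2021, 2023] shows that a short list of axioms forces the aggregator to be a weighted power mean,
$$\mathrm M_p(\boldsymbol u;\boldsymbol w)=\Big(\sum_i w_iu_i^p\Big)^{1/p},$$
with $p\le1$ for welfare and $p\ge1$ for malfare, and develops fair-PAC (FPAC) learning for these objectives.

Two difficulties remain. First, the axioms are moral postulates. A planner who doubts the independence of unconcerned agents, or the transfer principle, has no reason to use a power mean. Second, utilities are estimated from data provided by the groups, who may gain by distorting it. Cousins [2023, section 3.4] proposes the continuity of the objective as a means of limiting such gains.

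We show that the second difficulty largely resolves the first. Our learner may discourage lying in two ways: it may refuse to serve a group with some probability, and it may charge a fee. Section 3 assumes no objective function and no principle of equity. It assumes that honesty is optimal, that unanimous preferences are respected, that no group ends up below its worst model, and that the unit of utility is irrelevant. For deterministic choice on an unrestricted domain, with at least three models and three influential groups, these assumptions force the learner to maximize a power mean. The existence of a welfare function, its continuity, its separability and its preference for equality all appear as conclusions. The exponent is confined to $[0,1]$, which excludes egalitarian welfare and every non-utilitarian malfare objective.

Section 4 counts the penalties against welfare and allows arbitrary randomization. The resulting loss is bounded independently of $g$ exactly when $0\le p<1$. This is also the range in which power-mean welfare *fails* to be Lipschitz continuous [Cousins, 2023, lemmata 3.10 and 3.12]. Continuity is therefore a poor guide to which objectives can be elicited honestly.

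Proofs are collected in appendix A. Our contributions are the following.

1) Under the assumptions above, theorem 3.5 characterizes strategyproof learners and their penalties. It extends the unanimous case of Roberts' theorem from one penalty instrument to two. Example 3.7 shows that it fails with exactly two influential groups.

2) Theorem 4.1 shows that, over lotteries, these learners leave each group a $(1-p)^{1/p}$ fraction of its utility at the optimum, for any number of groups and models.

3) Theorem 4.2 determines the worst-case price of strategyproofness for equal weights and every $p\le1$, up to absolute constants.

4) Section 5 gives a strategyproof FPAC learner for binary classification, for $0\le p\le1$ and sufficiently small group weights.

## 2 RELATED WORK

Characterizations of power means descend from the separability theorems of Debreu [1960] and Gorman [1968]; see Moulin [2004]. They begin with a social ordering and assume that it is separable, as do Cousins [2021, 2023]. We use Debreu's theorem too, but derive its hypotheses from incentives.

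Without penalties, deterministic strategyproof choice among three or more outcomes is dictatorial [Gibbard, 1973, Satterthwaite, 1975]. With fees alone, Roberts [1979] shows that only affine maximizers are implementable on the unrestricted domain. The closest work to ours is that of Mishra and Sen [2012], who prove the neutral case of Roberts' theorem on open intervals by reading a social ordering off the choice rule. We borrow that plan. Their ordering is invariant under translation, which leads to linearity. Ours has no such invariance, so its continuity, separability and shape need other arguments. Ma et al. [2018] study a different extension, in which preferences over money are nonlinear. Our minimum utility axiom is taken from Moulin's [1986] characterization of the pivotal mechanism.

The two ends of our family are known. The case $p=1$ is the VCG mechanism with Clarke's [1971] pivot payments. The case $p=0$, together with its $1/e$ guarantee, is the partial allocation mechanism of Cole, Gkatzelis and Goel [2013]. For intermediate $p$, Goel and Plaut [2020] give a truthful mechanism for a single good.

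When fees count as losses, Hartline and Roughgarden [2008] prove a $\Theta(\log g)$ utilitarian gap for single-item auctions, and we reuse their exponential instance. Fotakis et al. [2016] obtain a bound logarithmic in the number of outcomes for general domains. Ezra et al. [2024] obtain $O(\log g)$ in several auction settings.

Strategyproof learning is studied by Dekel et al. [2010] and Meir et al. [2012], with average loss as the objective. Section 5 uses random sampling of participants, whose connection to learning theory is due to Balcan et al. [2008].

## 3 ON INCENTIVES AND CARDINAL AXIOMS

Fix a finite class $\mathcal H$ of models and a range $I=(0,r)$, where $0<r\le\infty$. Each group $i$ reports a utility function $v_i:\mathcal H\to I$. In learning, $v_i(h)$ is the expected utility of $h$ on the group's distribution. The domain is *unrestricted*, meaning that every such function may occur. A *profile* $v$ lists the reports, and $v(h)\in I^g$ is the utility vector of model $h$. We write $\boldsymbol u\gg\boldsymbol u'$ if $u_i>u_i'$ for all $i$.

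A *mechanism* maps each profile to a model $\hat h(v)$, to service probabilities $f_i(v)\in[0,1]$, and to fees $b_i(v)\ge0$. A group that is not served receives utility zero, as when a classifier abstains. A fee is any cost measured in units of utility, such as money or delay. The *net utility* of an honest group is
$$U_i(v)=f_i(v)\,v_i(\hat h(v))-b_i(v).$$

### 3.1 A Strategic Basis of Axioms

**Axiomatization 3.1** (Mechanism Axioms). Each condition is required at every profile $v$ and for every group $i$.

1) *Strategyproofness* (SP): If $v'$ differs from $v$ only in the report of $i$, then $U_i(v)\ge f_i(v')\,v_i(\hat h(v'))-b_i(v')$.

2) *Minimum Utility* (MU): $U_i(v)\ge\min_h v_i(h)$.

3) *Unanimity*: If $v(h)\gg v(l)$ for all $l\ne h$, then $\hat h(v)=h$.

4) *Independence of Common Scale* (ICS): $\hat h(\alpha v)=\hat h(v)$ for all $\alpha\in(0,1)$.

MU says that taking part is never worse than being handed one's least favorite model. In particular, a group that is indifferent among the models is not penalized. When fees are the only instrument, MU is just a normalization, since one can subtract from a group's fee the lowest fee available to it. None of these axioms compares one group with another.

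A mechanism may ignore some groups, or consult them only to break ties. We call group $i$ *influential* if there are two profiles that differ only in $v_i$ and select different models, with $\hat h$ constant in a neighborhood of each.

### 3.2 The Pivot Mechanism

**Definition 3.2** (Admissible Transforms). A function $\varphi:I\to\mathbb R$ is *admissible* if it is continuously differentiable, $\varphi'>0$, and $1/\varphi'$ is concave and nondecreasing.

Let $\phi_p(t)=t^p/p$ for $p\neq0$, and let $\phi_0(t)=\ln t$. Maximizing $\sum_iw_i\phi_p(u_i)$ is the same as maximizing $\mathrm M_p(\boldsymbol u;\boldsymbol w)$. Since $1/\phi_p'(t)=t^{1-p}$, this transform is admissible exactly when $0\le p\le1$. Another admissible transform is $\ln(1+t)$.

**Definition 3.3** (Pivot Mechanism). Suppose each $\varphi_i$ is admissible or identically zero, and not all are zero. Let $\Phi(h)=\sum_j\varphi_j(v_j(h))$, and let $\Phi_{-i}$ omit the term $j=i$. Select a maximizer $\hat h$ of $\Phi$, breaking ties by a fixed order. A group with $\varphi_i=0$ has $f_i=1$ and $b_i=0$. For any other group, put
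$$u_i=v_i(\hat h),\qquad c_i(h)=\max_l\Phi_{-i}(l)-\Phi_{-i}(h),\qquad s_i=\varphi_i^{-1}\big(\varphi_i(u_i)-c_i(\hat h)\big),$$
and set
$$f_i=\frac{\varphi_i'(u_i)}{\varphi_i'(s_i)},\qquad b_i=f_iu_i-s_i.\tag{1}$$

The net utility is thus $s_i$. Each group bears the harm that it causes to the others, measured on the scale $\varphi_i$. The *$p$-pivot mechanism* takes $\varphi_i=w_i\phi_p$, so that
$$f_i=(s_i/u_i)^{1-p},\qquad b_i=u_i^ps_i^{1-p}-s_i.$$
It uses only fees at $p=1$ and only rationing at $p=0$. Running it takes $g+1$ welfare maximizations.

The definition also applies to *lotteries* $x$ over $\mathcal H$, with $v_i(x)=\sum_hx_hv_i(h)$ and lexicographic tie-breaking.

**Lemma 3.4** (Pivot Mechanisms are Strategyproof). Over models or over lotteries, every pivot mechanism is well defined and satisfies axioms 1–3. If $\varphi_i\ne0$, then $s_i\ge v_i(h)$ for every maximizer $h$ of $\Phi_{-i}$. For $0\le p\le1$, the $p$-pivot mechanism also satisfies axiom 4.

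### 3.3 The Characterization

Our main result is the converse.

**Theorem 3.5** (Incentives Determine the Objective). Suppose $3\le|\mathcal H|<\infty$. Consider a mechanism on the unrestricted domain that selects a model deterministically and satisfies axioms 1–3. Suppose the number of influential groups is not exactly two.

1) *Additive Welfare*: There are functions $\varphi_i$, admissible for influential groups and zero for the rest, such that at every profile
$$\hat h(v)\in\operatorname*{argmax}_{h\in\mathcal H}\ \sum_i\varphi_i(v_i(h)).$$

2) *Unique Penalties*: The service probability and fee of each influential group are given by (1).

3) *Power-Mean Welfare*: If axiom 4 also holds, we may take $\varphi_i=w_i\phi_p$ for a probability vector $\boldsymbol w$ and some $p\in[0,1]$. Thus $\hat h(v)$ maximizes $\mathrm M_p(v(h);\boldsymbol w)$.

**Where the axioms come from.** Suppose a group's preference overrules the others. SP turns the penalty that it bears into a convex function $\psi$, which maps gross utility to net utility. Such a function either equals the identity or lies strictly below it everywhere. So whether an indifferent group would have to pay for an outcome cannot depend on its level of utility, and this is the independence of unconcerned agents. The bound $f_i\le1$ makes $\varphi_i$ concave, which is the transfer principle $p\le1$. The convexity of $\psi$ makes $1/\varphi_i'$ concave, which gives $p\ge0$.

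**Corollary 3.6** (Implementable Objectives). Suppose $3\le|\mathcal H|<\infty$ and $g\ge3$, and consider deterministic selection on the unrestricted domain. In items 1 and 2, all weights are positive.

1) For $p\in[-\infty,\infty]$, some mechanism satisfying SP and MU always maximizes $\mathrm M_p(v(h);\boldsymbol w)$ if and only if $0\le p\le1$.

2) For $r<\infty$ and $p\in[1,\infty]$, some such mechanism always minimizes the malfare $\mathrm M_p(r\boldsymbol 1-v(h);\boldsymbol w)$ if and only if $p=1$.

3) Suppose axioms 1–3 hold and at least three groups are influential. A mechanism that never charges a fee maximizes weighted Nash welfare. One that never withholds service maximizes weighted utilitarian welfare.

Item 3 recovers the known one-instrument cases, which are versions of Roberts' theorem on the logarithmic and linear scales. The exception in theorem 3.5 cannot be removed.

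**Example 3.7** (Two Groups). For $g=2$, maximizing $\mathrm W(\boldsymbol u)=u_2(2u_1+u_2)$ can be implemented so that axioms 1–4 hold. The marginal rate of substitution of $\mathrm W$ is $1+u_1/u_2$, so $\mathrm W$ does not order vectors as any power mean does.

## 4 THE PRICE OF STRATEGYPROOFNESS

Penalties are borne by the groups whose welfare we wish to raise, so we now measure welfare net of penalties. In this section $I=(0,\infty)$, and the learner may select lotteries. Let
$$\rho_p=(1-p)^{1/p}\quad(0<p<1),\qquad \rho_0=1/e.$$
The number $1/\rho_p$ is also the sharp constant in Hardy's inequality for power means, and in Carleman's inequality when $p=0$ [Hardy et al., 1952].

**Theorem 4.1** (Per-Group Guarantee). Suppose $0\le p<1$ and all weights are positive, and run the $p$-pivot mechanism over lotteries.

1) Every group keeps $s_i\ge\rho_p\,u_i$, where $\boldsymbol u$ is the welfare-optimal utility vector.

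2) Consider any SP mechanism that always selects an $\mathrm M_p$-maximizing lottery, and decides service independently of the model drawn. It gives each group net utility at most $s_i$.

3) With equal weights, there are profiles on which every ratio $s_i/u_i$ tends to $\rho_p$ as $g\to\infty$.

A learner might do better by giving up exact maximization. A *randomized mechanism* maps each profile, measurably, to a joint distribution over the model, the service probabilities and the fees. We require SP in expectation and nonnegative expected net utilities $\boldsymbol U(v)$. We do not require the other axioms.

For $g\ge2$ equally weighted groups, the *price of strategyproofness* $\Pi_p(g)$ is the infimum of those $\Pi$ for which, on every finite $\mathcal H$, some such mechanism satisfies
$$\Pi\cdot \mathrm M_p(\boldsymbol U(v))\ \ge\ \max_x\mathrm M_p(v(x))\qquad\text{for all }v.$$

**Theorem 4.2** (The Price across the Spectrum).

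1) If $-\infty\le p<0$, then $\Pi_p(g)=g$.

2) If $0\le p\le1$ and $K=\min\{\frac1{1-p},\,1+\ln g\}$, then $\frac{K}{32e}\le\Pi_p(g)\le e^2K$.

3) If $0<p<1$, then $\frac1{1-p}\le\liminf_{g\to\infty}\Pi_p(g)\le\limsup_{g\to\infty}\Pi_p(g)\le\frac1{\rho_p}$.

4) If fees are forbidden, the price is at most $e$ for $p=0$, and exactly $g$ for every other $p\le1$.

The ratio $g$ is achieved by a random dictator, so for $p<0$ nothing improves on this in the worst case. The two bounds in item 3 differ by a factor of at most $e$, and this factor tends to $1$ as $p\to1$.

## 5 STRATEGYPROOF FAIR-PAC LEARNING

In learning, a group knows only a sample from its distribution, and we want the loss to vanish rather than merely stay bounded. The first issue is handled by a standard argument [cf. Dekel et al., 2010], which needs no continuity of the objective.

**Lemma 5.1** (Reports from Samples). In any SP mechanism, suppose a group with true utility $v_i$ reports $\tilde v_i$, where $v_i-\varepsilon\le\tilde v_i\le v_i$. Its true net utility is at least its reported net utility, and no other report improves it by more than $\varepsilon$.

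For the second issue we listen to only some of the groups. The *half-sample mechanism* draws independent uniform signs $\sigma_i$, and runs the $p$-pivot mechanism over lotteries on the groups with $\sigma_i=1$. The other groups are served without penalty. If no group is heard, a fixed model is used. This mechanism is SP for every realization of the signs.

**Theorem 5.2** (Penalties and Generalization). Suppose $0\le p\le1$, all weights are positive, and all reports lie in $[r_0,r_1]$ with $r_0>0$. The expected net utilities $\boldsymbol U$ of the half-sample mechanism obey
$$\mathrm M_p(\boldsymbol U;\boldsymbol w)\ \ge\ \max_x\mathrm M_p(v(x);\boldsymbol w)-2\Big(\frac{r_1}{r_0}\Big)^{1-p}\,\mathbb E_{\boldsymbol\sigma}\max_{h\in\mathcal H}\sum_iw_i\sigma_iv_i(h).$$

The last factor is a Rademacher average taken across groups. In classification, the floor $r_0$ can be supplied by occasionally guessing at random.

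**Corollary 5.3** (Strategyproof Classification). Let $\mathcal H$ be a finite class of binary classifiers with VC dimension $d\ge1$, and let utility be accuracy. Let $0\le p\le1$ and $\varepsilon,\delta\in(0,1)$. For an absolute constant $C$, suppose the weights are positive, each group holds $m$ i.i.d. samples, and
$$\frac1{\|\boldsymbol w\|_2^2}\ge\frac{Cd}{\varepsilon^{4-2p}},\qquad m\ge\frac{C\,(d+\ln(g/\delta))}{\varepsilon^2}.$$
Then there are an SP mechanism, which outputs a randomized classifier, and a prescribed way to compute a report from a sample, such that the following hold with probability at least $1-\delta$.

1) Whatever the others report, no group gains more than $\varepsilon$ by departing from its prescribed report.

2) Under the prescribed reports, the $\mathrm M_p$ welfare of the true expected net utilities is at least that of the best lottery over $\mathcal H$, minus $\varepsilon$.

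For $p=0$ the mechanism charges no fees, and its only penalty is abstention.

For equal weights, $1/\|\boldsymbol w\|_2^2=g$. Neither condition depends on $|\mathcal H|$.

## 6 CONCLUSION

In the setting of theorem 3.5, a planner who wants honest reports, and accepts axioms 2–4, has already chosen a power mean between Nash and utilitarian welfare. Only the weights and an exponent in $[0,1]$ remain to be decided. Within that range, a smaller exponent relies less on fees and has a better worst-case guarantee $\rho_p$.

The characterization needs deterministic selection and an unrestricted domain. We have not classified randomized mechanisms, nor mechanisms for structured classes such as halfspaces. We have determined $\Pi_p(g)$ for $0\le p\le1$ only up to constants, and we do not claim that the number of groups required in corollary 5.3 is optimal.

## References

M.-F. Balcan, A. Blum, J. Hartline, and Y. Mansour. Reducing mechanism design to algorithm design via machine learning. *JCSS*, 2008.

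E. Clarke. Multipart pricing of public goods. *Public Choice*, 1971.

R. Cole, V. Gkatzelis, and G. Goel. Mechanism design for fair division: Allocating divisible items without payments. In *EC*, 2013.

C. Cousins. An axiomatic theory of provably-fair welfare-centric machine learning. In *NeurIPS*, 2021.

C. Cousins. Revisiting fair-PAC learning and the axioms of cardinal welfare. In *AISTATS*, 2023.

G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*. Stanford University Press, 1960.

O. Dekel, F. Fischer, and A. Procaccia. Incentive compatible regression learning. *JCSS*, 2010.

T. Ezra, D. Schoepflin, and A. Shaulker. Optimal mechanisms for consumer surplus maximization. arXiv:2402.16972, 2024.

D. Fotakis, D. Tsipras, C. Tzamos, and E. Zampetakis. Efficient money burning in general domains. *Theory of Computing Systems*, 2016.

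A. Gibbard. Manipulation of voting schemes: A general result. *Econometrica*, 1973.

A. Goel and B. Plaut. Counteracting inequality in markets via convex pricing. arXiv:2009.09351, 2020.

W. Gorman. The structure of utility functions. *Review of Economic Studies*, 1968.

G. Hardy, J. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

J. Hartline and T. Roughgarden. Optimal mechanism design and money burning. In *STOC*, 2008.

B. Holmström. Groves' scheme on restricted domains. *Econometrica*, 1979.

H. Ma, R. Meir, and D. Parkes. Social choice with non quasi-linear utilities. In *EC*, 2018.

R. Meir, A. Procaccia, and J. Rosenschein. Algorithms for strategyproof classification. *Artificial Intelligence*, 2012.

D. Mishra and A. Sen. Roberts' theorem with neutrality: A social welfare ordering approach. *Games and Economic Behavior*, 2012.

H. Moulin. Characterizations of the pivotal mechanism. *Journal of Public Economics*, 1986.

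H. Moulin. *Fair Division and Collective Welfare*. MIT Press, 2004.

K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*. North-Holland, 1979.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

M. Satterthwaite. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory*, 1975.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

P. Wakker. *Additive Representations of Preferences*. Kluwer, 1989.

# Appendices

## A Proof Compendium

Appendices A.1 and A.2 cover section 3. Appendices A.3 and A.4 cover sections 4 and 5.

For a continuous, strictly increasing $\varphi$ on $I$, we set $\varphi^{-1}(y)=0$ when $y\le\varphi(0^+)$. For $c\ge0$ we define the *compensation function*
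$$\psi_c(t)=\varphi^{-1}(\varphi(t)-c).$$

### A.1 Properties of the Pivot Mechanism

**Proof of lemma 3.4.** Let $\varphi=\varphi_i$ be admissible, and write $\kappa=1/\varphi'$ and $G=\varphi^{-1}$. On $\varphi(I)$ we have $G'=\kappa\circ G$. So $\ln G'$ is locally Lipschitz, with right derivative $\kappa'_+\circ G$. This derivative is nonincreasing, and hence $\ln G'$ is concave.

Where $\psi_c(t)>0$, putting $y=\varphi(t)$ gives
$$\psi_c'(t)=\frac{G'(y-c)}{G'(y)}=\frac{\kappa(\psi_c(t))}{\kappa(t)}.$$
The first expression is nondecreasing in $t$, by the concavity of $\ln G'$. The second lies in $(0,1]$. The function $\psi_c$ is continuous and vanishes to the left of this region, so it is convex. Also $0\le\psi_c(t)\le t$.

Since $\varphi(v_i(h))-c_i(h)=\Phi(h)-\max\Phi_{-i}$, we have
$$s_i=\max_h\psi_{c_i(h)}(v_i(h)).\tag{2}$$
A maximizer $h$ of $\Phi_{-i}$ has $c_i(h)=0$, so $s_i\ge v_i(h)>0$. This proves MU.

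By (1), the line $t\mapsto f_it-b_i$ is the tangent to $\psi_{c_i(\hat h)}$ at $u_i$. Hence $f_i\in(0,1]$. The tangent lies below a function that tends to $0$ at $0$, so $b_i\ge0$.

The function $c_i$ does not depend on the report of $i$. A false report that leads to $h'$ therefore yields a tangent to $\psi_{c_i(h')}$. The resulting net utility is at most $\psi_{c_i(h')}(v_i(h'))$, which is at most $s_i$ by (2). This proves SP.

Groups with $\varphi_i=0$ affect nothing and are not penalized. Unanimity is immediate, and so is ICS for power means. The argument is unchanged if $h$ ranges over lotteries. ∎

### A.2 Deriving the Cardinal Axioms

Assume axioms 1–3 and $|\mathcal H|\ge3$.

Let $\Psi$ be the set of convex, nondecreasing, 1-Lipschitz functions $\psi:I\to[0,\infty)$ with $\psi(t)\le t$. For $\psi\in\Psi$, both $\psi(t)/t$ and $t-\psi(t)$ are nondecreasing. Two facts follow. First, $\psi$ is strictly increasing where it is positive. Second, either $\psi$ is the identity or $\psi(t)<t$ for all $t$.

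Fix a group $i$ and the reports of the others. Define the *menu* $\mu_h(t)$ as the supremum of $0$ and of all values $ft-b$ such that some report of $i$ produces model $h$, service probability $f$ and fee $b$. Then $\mu_h\in\Psi$. MU makes net utilities positive, so SP gives
$$U_i(v)=\mu_{\hat h(v)}\big(v_i(\hat h(v))\big)=\max_h\mu_h(v_i(h))>0.\tag{3}$$

**Lemma A.1** (Monotonicity).

1) If $\hat h(v)=h$, $v'(h)\gg v(h)$, and $v'(l)\le v(l)$ for all $l\ne h$, then $\hat h(v')=h$.

2) If $v(l)\gg v(h)$, then $\hat h(v)\ne h$.

*Proof.* For item 1, change the reports one group at a time. At each step, $\mu_h(v_i(h))$ strictly increases and no other term in (3) increases. So $h$ becomes the unique maximizer in (3) and remains selected.

For item 2, suppose $h$ is selected. Raise $v(h)$ strictly, keeping it $\ll v(l)$, and lower every model other than $h$ and $l$ below $v(l)$. By item 1, $h$ is still selected. This contradicts unanimity. ∎

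A *duel* between $\boldsymbol u$ and $\boldsymbol u'$ is a profile that gives these vectors to two models $h$ and $l$, and gives every other model a vector strictly below both. By lemma A.1, either $h$ or $l$ wins a duel.

**Lemma A.2** (Revealed Preference). There is an open, transitive, asymmetric relation $\succ$ on $I^g$ with the following properties. Write $\boldsymbol u\succsim\boldsymbol u'$ if $\boldsymbol u'\not\succ\boldsymbol u$.

1) $\boldsymbol u\gg\boldsymbol u'$ implies $\boldsymbol u\succ\boldsymbol u'$. The relation is preserved by raising $\boldsymbol u$ or lowering $\boldsymbol u'$.

2) $v(\hat h(v))\succsim v(l)$ for all $v$ and $l$.

3) If $\boldsymbol u_+\gg\boldsymbol u\succsim\boldsymbol u'\gg\boldsymbol u'_-$, then $\boldsymbol u_+\succ\boldsymbol u'_-$.

*Proof.* For $h\ne l$, write $\boldsymbol u\succ_{hl}\boldsymbol u'$ if some *witness* profile $\tilde v$ has $\hat h(\tilde v)=h$, $\tilde v(h)\ll\boldsymbol u$ and $\tilde v(l)\gg\boldsymbol u'$. This relation is open. It satisfies item 1, by unanimity and by its definition.

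We claim that
$$v(h)\succ_{hl}v(l)\ \Longrightarrow\ \hat h(v)\ne l.\tag{4}$$
Suppose instead that $l$ is selected, and let $\tilde v$ be a witness. Define $v'(h)=v(h)$ and $v'(l)=\tilde v(l)$. For every other model $k$, let $v'(k)$ be the coordinatewise minimum of $v(k)$ and $\tilde v(k)$. Lemma A.1 applied to $\tilde v$ gives $\hat h(v')=h$. Applied to $v$, it gives $\hat h(v')=l$. This contradiction proves (4).

Next suppose $\boldsymbol u\succ_{hl}\boldsymbol u'\succ_{lk}\boldsymbol u''$, with $h,l,k$ distinct. By openness, we may lower $\boldsymbol u$ and raise $\boldsymbol u''$ slightly without losing these relations. Give the three resulting vectors to $h,l,k$, and give lower vectors to all other models. By (4) and lemma A.1, $h$ is selected. This profile witnesses $\boldsymbol u\succ_{hk}\boldsymbol u''$.

Now suppose $\boldsymbol u\succ_{hl}\boldsymbol u'$, and let $k$ be a third model. For small $\delta>0$,
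$$\boldsymbol u\succ_{hl}\boldsymbol u'+\delta\boldsymbol 1\succ_{lk}\boldsymbol u'\qquad\text{and}\qquad\boldsymbol u\succ_{kh}\boldsymbol u-\delta\boldsymbol 1\succ_{hl}\boldsymbol u'.$$
So either label may be replaced by $k$. Such replacements connect all ordered pairs of labels. Hence all the relations $\succ_{hl}$ coincide with a single relation $\succ$, which is transitive by the previous paragraph.

Item 2 is (4). Asymmetry follows, since otherwise some duel would have no winner.

For item 3, hold a duel between a vector strictly between $\boldsymbol u$ and $\boldsymbol u_+$, and a vector strictly between $\boldsymbol u'_-$ and $\boldsymbol u'$. A win for the second vector would witness $\boldsymbol u'\succ\boldsymbol u$. So the first wins, which witnesses $\boldsymbol u_+\succ\boldsymbol u'_-$. ∎

The relation $\succsim$ is complete and closed, but we do not yet know that it is transitive. The next lemma is the main use of MU. For a fixed group $i$, we write $(a,\boldsymbol z)$ for the vector that gives $a$ to $i$ and $\boldsymbol z$ to the others.

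**Lemma A.3** (Structure of Duels). For every $i$, $\boldsymbol z$ and $\boldsymbol z'$, there is a $\psi\in\Psi$ such that one of the following holds for all $a,a'\in I$.

A) $a\ge\psi(a')$ implies $(a,\boldsymbol z)\succsim(a',\boldsymbol z')$, and $a\le\psi(a')$ implies $(a',\boldsymbol z')\succsim(a,\boldsymbol z)$.

B) $\psi(a)\ge a'$ implies $(a,\boldsymbol z)\succsim(a',\boldsymbol z')$, and $\psi(a)\le a'$ implies $(a',\boldsymbol z')\succsim(a,\boldsymbol z)$.

*Proof.* Let the other groups report $\boldsymbol z$ for $h$, $\boldsymbol z'$ for $l$, and values strictly below both elsewhere. This fixes the menus of $i$. If $i$ reports $a$ for $h$, $a'$ for $l$, and smaller values elsewhere, the profile is a duel. By (3), the net utility of $i$ is $\max\{\mu_h(a),\mu_l(a')\}$, and it is attained by the winner.

Take $a=a'=t$, and let the remaining values of $i$ increase to $t$. MU gives $\max\{\mu_h(t),\mu_l(t)\}=t$. Hence one of these two menus is the identity.

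If $\mu_h$ is the identity, take $\psi=\mu_l$. Then $h$ wins when $a>\psi(a')$, and $l$ wins when $a<\psi(a')$. Lemma A.2 item 2 gives alternative A for strict inequalities. The case of equality follows by varying $a$, since $\succsim$ is closed. If $\mu_l$ is the identity, we obtain B in the same way. ∎

**Lemma A.4** (The Debreu Conditions). The relation $\succsim$ is complete, closed and transitive. It satisfies *independence*: whether $(a,\boldsymbol z)\succsim(a,\boldsymbol z')$ holds does not depend on $a$.

*Proof.* We first establish a transport rule. Suppose $(a,\boldsymbol z)\succ(a',\boldsymbol z')$. Suppose also that $t,t'\in I$ satisfy, for every $\psi\in\Psi$,
$$a>\psi(a')\Rightarrow t>\psi(t'),\qquad\psi(a)>a'\Rightarrow\psi(t)>t'.\tag{5}$$
We claim that $(t,\boldsymbol z)\succ(t',\boldsymbol z')$.

By openness, $(a,\boldsymbol z_-)\succ(a',\boldsymbol z'_+)$ for some $\boldsymbol z_-\ll\boldsymbol z$ and $\boldsymbol z'_+\gg\boldsymbol z'$. Apply lemma A.3 to $\boldsymbol z_-$ and $\boldsymbol z'_+$. In case A we must have $a>\psi(a')$, and so $t>\psi(t')$. For small $\delta>0$ we then have $t-\delta>\psi(t'+\delta)$, which gives
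$$(t-\delta,\boldsymbol z_-)\succsim(t'+\delta,\boldsymbol z'_+).$$
Lemma A.2 item 3 now yields the claim. Case B is the same, using the second implication in (5).

*Independence.* Take $a=a'$ and $t=t'$. The first implication in (5) holds because a member of $\Psi$ that is below the identity somewhere is below it everywhere. The second is vacuous. So $\succ$, and hence $\succsim$, satisfies independence.

*Transitivity.* Condition (5) also holds for $t=\lambda a$ and $t'=a'+\eta$, whenever these lie in $I$, $\lambda>1$ and $0<\eta\le(\lambda-1)\min\{a,a'\}$. Indeed,
$$a>\psi(a')\ \Rightarrow\ \psi(a'+\eta)\le\psi(a')+\eta<\lambda a,$$
$$\psi(a)>a'\ \Rightarrow\ \psi(\lambda a)\ge\lambda\psi(a)>a'+\eta.$$

Now suppose $\boldsymbol u_+\gg\boldsymbol u\succsim\boldsymbol u'$. Choose $\lambda>1$ with $\lambda^2\boldsymbol u\ll\boldsymbol u_+$, and then choose $\eta>0$ sufficiently small. Lemma A.2 item 3 gives $\lambda\boldsymbol u\succ\boldsymbol u'-\eta\boldsymbol 1$. Applying the transport rule once in each coordinate gives $\lambda^2\boldsymbol u\succ\boldsymbol u'$. Therefore
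$$\boldsymbol u_+\gg\boldsymbol u\succsim\boldsymbol u'\ \Longrightarrow\ \boldsymbol u_+\succ\boldsymbol u'.\tag{6}$$

Finally, suppose $\boldsymbol u\succsim\boldsymbol u'\succsim\boldsymbol u''$ but $\boldsymbol u''\succ\boldsymbol u$. By openness, $\boldsymbol u''\succ\boldsymbol u_+$ for some $\boldsymbol u_+\gg\boldsymbol u$. By (6) and the transitivity of $\succ$, we get $\boldsymbol u''\succ\boldsymbol u'$, a contradiction. ∎

Call coordinate $i$ *essential* if $(a,\boldsymbol z)\succ(a',\boldsymbol z)$ for some $a,a',\boldsymbol z$. The essential coordinates are exactly the influential groups. If $i$ is essential, it can reverse a duel by exchanging $a$ and $a'$, and by openness both outcomes are locally constant. Conversely, let $v,v'$ show that $i$ is influential, and let them select $h$ and $l$ respectively. Local constancy provides witnesses for $v(h)\succ v(l)$ and $v'(l)\succ v'(h)$. By transitivity, this is impossible if $i$ is inessential.

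We use the following theorem [Debreu, 1960; Wakker, 1989, theorem III.4.1].

> A complete, closed, transitive relation on a finite product of intervals that satisfies independence, and has at least three essential coordinates, is represented by $\sum_i\varphi_i(u_i)$ with continuous $\varphi_i$. In any other additive representation, the $\varphi_i$ are changed only by additive constants and a common positive factor.

**Lemma A.5** (Shape of the Transforms). If at least three coordinates are essential, then $\varphi_i$ is admissible for each essential $i$.

*Proof.* The function $\varphi=\varphi_i$ is continuous and nonconstant, and it is nondecreasing by lemma A.2 item 1. Another coordinate is essential, so every sufficiently small $c>0$ can be written as $\sum_{j\ne i}(\varphi_j(z_j)-\varphi_j(z'_j))$.

For such $\boldsymbol z,\boldsymbol z'$ we have $(t,\boldsymbol z)\succ(t,\boldsymbol z')$. This rules out case B of lemma A.3. Case A supplies a function $\chi_c\in\Psi$ with
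$$\chi_c(t)>0\ \Rightarrow\ \varphi(\chi_c(t))=\varphi(t)-c,\qquad\chi_c(t)=0\ \Rightarrow\ \varphi(t)-c\le\varphi(0^+).\tag{7}$$

*Strict monotonicity.* Suppose $\varphi$ equals $y>\varphi(0^+)$ on a nondegenerate interval. For all small $c$, the function $\chi_c$ is positive, and hence strictly increasing, on that interval. By (7), $\varphi$ equals $y-c$ on a nondegenerate interval. This gives uncountably many disjoint intervals, which is impossible.

The only other possibility is that $\varphi$ is constant on some $(0,t_0)$. For small $c$, (7) shows that $\chi_c$ is not identically zero. It is continuous and tends to $0$ at $0$, so it maps some nondegenerate interval into $(0,t_0)$. By (7), $\varphi$ equals $\varphi(0^+)+c$ on that interval, which we have just excluded.

So $\varphi$ is strictly increasing, and (7) says that $\chi_c=\psi_c$.

*Differentiability and concavity.* Let $G=\varphi^{-1}$, and define
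$$\kappa_c(t)=\frac{t-\psi_c(t)}c=\frac{G(\varphi(t))-G(\varphi(t)-c)}{c}.$$
Since $\psi_c\in\Psi$, each $\kappa_c$ is concave, nonnegative and nondecreasing. The monotone function $G$ is differentiable almost everywhere, so $\kappa_c(t)$ has a finite limit as $c\to0^+$ for a dense set of $t$.

Concave functions on an open interval that converge to finite limits on a dense subset converge everywhere to a finite concave function [Rockafellar, 1970, theorem 10.8]. Call the limit $\kappa$. It is continuous, nonnegative and nondecreasing.

Thus $G$ has the continuous left derivative $\kappa\circ G$ throughout $\varphi(I)$, and so $G$ is continuously differentiable there. As $G$ is not constant, $\kappa$ is not identically zero. A nonnegative concave function on an open interval is then strictly positive. Hence $\varphi'=1/\kappa$, and $\varphi$ is admissible. ∎

**Proof of theorem 3.5.**

*Item 1.* By lemma A.2 item 1 and transitivity, some coordinate is essential. If exactly one is, then $\succsim$ ranks vectors by that coordinate, and we take its $\varphi_i$ to be the identity. Otherwise at least three are essential, and Debreu's theorem and lemma A.5 apply. Inessential coordinates have constant $\varphi_i$, which we set to zero. In both cases, lemma A.2 item 2 shows that $\hat h(v)$ is a maximizer.

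*Item 2.* Fix an influential group $i$ and the other reports. Let $h_0$ be the model selected at some constant report of $i$. At that report MU forces $f_i=1$ and $b_i=0$, so $\mu_{h_0}$ is the identity. Item 1 gives $c_i(h_0)=0$.

For an arbitrary report $v_i$, let $U$ be the net utility (3), and let $s$ be the quantity (2). Both lie in $[v_i(h_0),r)$. Suppose they differ, and raise $v_i(h_0)$ to a value $t$ strictly between them.

- If $U<t<s$, then (3) forces $h_0$ to be selected, although it does not maximize $\Phi$.
- If $s<t<U$, then $h_0$ is the unique maximizer of $\Phi$, although (3) forbids its selection.

Hence $U=s$ at every report.

Now let $v_i$ produce the outcome $(h,f,b)$. Consider a group whose true value is $t$ at $h$, and whose other values tend to zero. By SP and $U=s$, we get $ft-b\le\psi_{c_i(h)}(t)$ for all $t\in I$. Equality holds at $t=v_i(h)$, where $\psi_{c_i(h)}$ is positive and hence differentiable. So this line is the tangent, which is (1).

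*Item 3.* The case of one influential group is trivial. Otherwise, fix $\alpha\in(0,1)$. Scaling a witness shows that $\boldsymbol u\succ\boldsymbol u'$ implies $\alpha\boldsymbol u\succ\alpha\boldsymbol u'$. By (6) and closedness, the same implication holds for $\succsim$. So $\sum_i\varphi_i(\alpha u_i)$ also represents $\succsim$.

By uniqueness, $\varphi_i(\alpha t)=A(\alpha)\varphi_i(t)+B_i(\alpha)$, where $A>0$ does not depend on $i$. Differentiating in $t$ gives
$$\alpha\varphi_i'(\alpha t)=A(\alpha)\varphi_i'(t).$$
Thus $A$ is continuous and multiplicative, so $A(\alpha)=\alpha^p$ for some real $p$. It follows that $\varphi_i'(t)=w_it^{p-1}$, with $w_i>0$ for influential groups. Admissibility forces $p\in[0,1]$, and we may normalize the weights. ∎

**Proof of corollary 3.6.** Lemma 3.4 gives the positive claims in items 1 and 2.

Conversely, suppose the mechanism maximizes a continuous $\mathrm W$ that increases strictly along $\gg$. It is then unanimous. A witness for $\boldsymbol u\succ\boldsymbol u'$ shows that $\mathrm W(\boldsymbol u)>\mathrm W(\boldsymbol u')$. A slightly perturbed duel shows the converse. So $\mathrm W$ represents $\succsim$.

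For the objectives in items 1 and 2, every coordinate is essential. Hence $\succsim$ has an additive representation with admissible transforms. It is then strictly increasing in every coordinate, which excludes $p=\pm\infty$. For finite $p$, uniqueness shows that $1/\varphi_i'$ is proportional to $t^{1-p}$ in item 1, and to $(r-t)^{1-p}$ in item 2. The first function is concave and nondecreasing only for $p\in[0,1]$. The second is strictly convex for $p>1$.

For item 3, fix an influential $i$, a value $t\in I$ and a small $c>0$. Let the other groups prefer $h$ to $l$ by a margin $c$ in $\Phi_{-i}$, and rank all remaining models lower. Let $i$ report $t$ for $l$, and less than $\psi_c(t)$ elsewhere. Then $l$ is selected, with $u_i=t$ and $s_i=\psi_c(t)$. So every pair $(u_i,s_i)=(t,s)$ with $s$ slightly below $t$ occurs.

Write $\kappa=1/\varphi_i'$. By (1), $f_i=1$ means $\kappa(s)=\kappa(t)$, and $b_i=0$ means $\kappa(s)/s=\kappa(t)/t$. A continuous function with zero left derivative is constant. So $\kappa$ is constant if service is never withheld, and $\kappa$ is proportional to $t$ if fees are never charged. ∎

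**Proof for example 3.7.** Select a maximizer of $\mathrm W$, breaking ties by a fixed order. Axioms 3 and 4 are clear.

Fix a group and a model $h$. Let $z$ be the other group's value for $h$, and let $z_*\ge z$ be that group's largest value. Let $\psi_h(t)$ be the utility which, paired with $z_*$, gives the same $\mathrm W$ as $t$ paired with $z$. For groups 1 and 2 respectively,
$$\psi_h(t)=\frac z{z_*}\,t-\frac{z_*^2-z^2}{2z_*},\qquad\psi_h(t)=\sqrt{(t+z)^2+z_*^2-z^2}-z_*.$$
Each function is convex, has slopes in $(0,1]$, is nonpositive at $0$, and is the identity when $z=z_*$. The selected model maximizes $\psi_h(v_i(h))$. Charging the tangent line therefore gives SP and MU, as in lemma 3.4. ∎

### A.3 Analysis of the Price of Strategyproofness

Our lower bounds use the *single-good profiles*. Here $\mathcal H=\{h_1,\dots,h_g\}$. Group $i$ has utility $\eta+t_i$ for $h_i$ and utility $\eta$ for every other model, where $t_i\ge0$ and $\eta>0$.

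**Proof of theorem 4.1.**

*Item 1.* Let $\boldsymbol y$ be the utility vector of any lottery. First-order optimality gives $\sum_jw_j\phi_p'(u_j)(y_j-u_j)\le0$. By concavity,
$$\sum_{j\ne i}w_j\big(\phi_p(y_j)-\phi_p(u_j)\big)\le\sum_{j\ne i}w_j\phi_p'(u_j)(y_j-u_j)\le w_i\phi_p'(u_i)(u_i-y_i)\le w_iu_i^p.$$
Maximizing over $\boldsymbol y$ shows that $c_i\le w_iu_i^p$ at the selected lottery. Hence $\phi_p(s_i)\ge\phi_p(u_i)-u_i^p$. This says that $s_i^p\ge(1-p)u_i^p$ for $p>0$, and that $s_i\ge u_i/e$ for $p=0$.

*Item 2.* We adapt the path argument of Holmström [1979]. Fix the other reports. Let $s(y)$ and $U(y)$ be the net utilities of group $i$ at report $y$, in the pivot mechanism and the competing mechanism respectively. The function $s$ is continuous and increases strictly along $\gg$, and $\min_hy(h)\le s(y)\le\max_hy(h)$.

By SP, $U$ is convex and Lipschitz. If the competing mechanism selects $x$ at $y$, then $U$ has a subgradient $fx$ at $y$. Since $x$ maximizes welfare, the tangent construction of lemma 3.4 shows that $s$ has a subgradient $f^*x$ at $y$, with $f^*>0$.

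For $\theta\in[0,1]$, let $y_\theta=\alpha(\theta)\big((1-\theta)v_i+\theta\boldsymbol 1\big)$, where $\alpha(\theta)>0$ is chosen so that $s(y_\theta)=s(v_i)$. No point of this path strictly dominates another. Hence $\ln\alpha$ is Lipschitz, and so is the path.

At almost every $\theta$, both $y_\theta$ and $U(y_\theta)$ are differentiable. The two subgradient inequalities then give
$$0=\tfrac{d}{d\theta}s(y_\theta)=f^*\langle x,\dot y_\theta\rangle,\qquad\tfrac{d}{d\theta}U(y_\theta)=f\langle x,\dot y_\theta\rangle.$$
So $U$ is constant along the path. The path starts at $v_i$ and ends at the constant report $s(v_i)\boldsymbol 1$. There $U\le s(v_i)$, since $f\le1$ and $b\ge0$.

*Item 3.* Use the single-good profile with all $t_i=1$, and let $\eta\to0$. The optimal lottery is uniform on the $g$ models. Without group $i$, it is uniform on the other $g-1$. So $s_i/u_i$ tends to $\big[g\big(1-(1-1/g)^{1-p}\big)\big]^{1/p}$ for $p>0$, and to $(1-1/g)^{g-1}$ for $p=0$. These quantities tend to $\rho_p$ as $g\to\infty$. ∎

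**Proof of theorem 4.2.**

*Upper bounds.* Selecting the favorite model of a uniformly random group is SP and uses no penalties. It gives $U_i\ge\max_hv_i(h)/g$. So the price is always at most $g$, even without fees.

Theorem 4.1 gives $\Pi_p(g)\le1/\rho_p\le e/(1-p)$ for $0\le p<1$. Here we used $\ln\frac1{1-p}\le\frac p{1-p}$. No fees are charged when $p=0$.

If $K=1+\ln g<\frac1{1-p}$, run the $q$-pivot mechanism with $q=1-1/K$, so that $0<q<p$. We have
$$\mathrm M_p\ \ge\ \mathrm M_q\ \ge\ g^{1/p-1/q}\,\mathrm M_p\ \ge\ \mathrm M_p/e,$$
because $1/q-1=1/\ln g$. The price is therefore at most $e/\rho_q\le e^2K$.

*Setup for the lower bounds.* On single-good profiles, let $\pi_i$ be the probability that $h_i$ is drawn and group $i$ is served. Then $\sum_i\pi_i\le1$. By SP, $U_i$ is convex in $t_i$ with subgradient $\pi_i$. Hence $\pi_i$ is nondecreasing in $t_i$, and
$$U_i(t_i)=U_i(0)+\int_0^{t_i}\pi_i(\tau)\,d\tau,\qquad U_i(t_i)\le\eta+t_i\pi_i(t_i).\tag{8}$$

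Write $\mathrm{OPT}=\max_x\mathrm M_p(v(x))$. For $0\le p\le1$, let $\beta=p/(1-p)\in[0,\infty]$. The lottery with $x_i\propto t_i^\beta$, concentrated on a largest $t_i$ if $\beta=\infty$, shows that
$$\mathrm{OPT}\ge\mathrm M_\beta(\boldsymbol t)/g.\tag{9}$$

*Item 1.* Take a small $\tau>0$, and let $\eta=\tau^2$. At $\boldsymbol t=\boldsymbol 1$, some $i$ has $\pi_i\le1/g$. Lower $t_i$ to $\tau$. By monotonicity and (8), $U_i\le\tau^2+\tau/g$. Therefore
$$\mathrm M_p(\boldsymbol U)\le g^{1/|p|}(\tau^2+\tau/g).$$
Now put probability $1-\sqrt\tau$ on $h_i$, and spread the rest evenly over the other models. This lottery shows that $\mathrm{OPT}\ge(1-o(1))\,g^{1/|p|}\tau$ as $\tau\to0$. So the price is at least $g$.

*Item 2.* Draw the $t_i$ independently from the exponential distribution with mean $1$. By (8), $\mathbb E\,U_i\le\eta+\mathbb E\,\pi_i$. Hence
$$\mathbb E\,\mathrm M_p(\boldsymbol U)\le\mathbb E\,\mathrm M_1(\boldsymbol U)\le\eta+1/g.$$
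Letting $\eta\to0$ and using (9) gives $\Pi_p(g)\ge\mathbb E\,\mathrm M_\beta(\boldsymbol t)$.

Let $k=K-1=\min\{\beta,\ln g\}$. If $k<1$, the claim follows from $\Pi_p(g)\ge1$. Otherwise, the number of groups with $t_i>k$ is binomial with mean $ge^{-k}\ge1$. By the Paley–Zygmund inequality, it reaches half of its mean with probability at least $1/8$. On that event,
$$\mathrm M_\beta(\boldsymbol t)\ge\mathrm M_k(\boldsymbol t)\ge k\,(e^{-k}/2)^{1/k}\ge\frac k{2e}.$$
So $\Pi_p(g)\ge k/(16e)\ge K/(32e)$.

*Item 3.* Let $\eta=1/g$. Draw the $t_i$ independently from $[1,R]$ with density $\nu(t)\propto t^{-\beta-1}$, and let $T$ have the same law. Define
$$X(t)=\sum_i\mathbb E[\pi_i\mid t_i=t],\qquad V(t)=\int_1^tX(\tau)\,d\tau.$$
The function $X$ is nondecreasing and $\mathbb E X(T)\le1$, so $X(1)\le1$. By (8), $\sum_i\mathbb E[U_i\mid t_i=t]\le2+V(t)$.

Jensen's inequality, the subadditivity of $t\mapsto t^p$, and Hölder's inequality give
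$$\mathbb E\big[(g\,\mathrm M_p(\boldsymbol U))^p\big]\le2^p+\mathbb E\,V(T)^p\le2^p+\Big(\mathbb E\frac{V(T)}T\Big)^p\big(\mathbb E\,T^\beta\big)^{1-p}.$$
We have $\int_\tau^R\nu(t)\,t^{-1}dt\le\nu(\tau)/(\beta+1)=(1-p)\,\nu(\tau)$. Exchanging the order of integration therefore gives $\mathbb E[V(T)/T]\le1-p$.

On the other hand, (9) and the law of large numbers give
$$\liminf_{g\to\infty}\mathbb E\big[(g\cdot\mathrm{OPT})^p\big]\ge(\mathbb E\,T^\beta)^{1-p}.$$
Consequently,
$$\limsup_{g\to\infty}\Pi_p(g)^{-p}\le(1-p)^p+2^p(\mathbb E\,T^\beta)^{p-1}.$$
As $R\to\infty$, $\mathbb E\,T^\beta\to\infty$, and the last term vanishes.

*Item 4.* It remains to prove the lower bound for $0<p\le1$. At $\boldsymbol t=\boldsymbol 1$, choose $i$ with $\pi_i\le1/g$. Without fees, reporting $t_i=R$ instead would give this group net utility at least $\pi_i(R)$. By SP and (8), $\pi_i(R)\le1/g+\eta$.

At the profile with $t_i=R$, we thus have $U_i\le R(1/g+\eta)+\eta$, while every other $U_j$ is at most $1+\eta$. Also $\mathrm{OPT}\ge g^{-1/p}R$. Letting $R\to\infty$, and then $\eta\to0$, shows that the price is at least $g$. ∎

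### A.4 Analysis of Strategyproof Learning

**Proof of lemma 5.1.** Let $\tilde U$ be the reported net utility. The true net utility is at least $\tilde U$, because $v_i\ge\tilde v_i$ and $f_i\ge0$. Any other report gives an outcome $(h,f,b)$ with
$$fv_i(h)-b\le f\tilde v_i(h)-b+\varepsilon\le\tilde U+\varepsilon,$$
where the last step is SP for the utility function $\tilde v_i$. For randomized mechanisms, take expectations. ∎

**Proof of theorem 5.2.** Let $S=\{i:\sigma_i=1\}$, and let $x_S$ be the lottery selected when the set $S$ is heard. Write $F_i(x)=\phi_p(v_i(x))$, and let $x^\star$ maximize $\sum_iw_iF_i$.

Whether or not it is heard, group $i$ has net utility at least $v_i(x_{S\setminus\{i\}})$, by lemma 3.4. The set $S\setminus\{i\}$ is independent of $\sigma_i$. So Jensen's inequality gives
$$\phi_p(U_i)\ge\mathbb E\,F_i(x_{S\setminus\{i\}})=\mathbb E\big[(1-\sigma_i)F_i(x_S)\big].$$

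The lottery $x_S$ maximizes $\sum_iw_i(1+\sigma_i)F_i$. Writing $1-\sigma_i=(1+\sigma_i)-2\sigma_i$, we obtain
$$\sum_iw_i\phi_p(U_i)\ \ge\ \sum_iw_iF_i(x^\star)-2\,\mathbb E\max_x\sum_iw_i\sigma_iF_i(x).$$

On $[r_0,r_1]$, the function $\phi_p$ is $r_0^{p-1}$-Lipschitz. By the contraction lemma [Shalev-Shwartz and Ben-David, 2014, lemma 26.9], the last expectation is at most $r_0^{p-1}\,\mathbb E\max_x\sum_iw_i\sigma_iv_i(x)$. This linear maximum is attained at a single model.

Finally, $\sum_iw_i\phi_p(u_i)=\phi_p(\mathrm M_p(\boldsymbol u;\boldsymbol w))$ for every $\boldsymbol u$, and $\phi_p'\ge r_1^{p-1}$ on $(0,r_1]$. So the gap in $\mathrm M_p$ is at most $r_1^{1-p}$ times the gap in $\phi_p\circ\mathrm M_p$. ∎

**Proof of corollary 5.3.** Let $\gamma=\varepsilon/2$. Modify every classifier so that it answers with a fair coin with probability $\gamma$. Let $a_i(h)$ and $\hat a_i(h)$ be the true and empirical accuracies of the unmodified classifier $h$ on group $i$. The true utility and the prescribed report are
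$$v_i(h)=\gamma/2+(1-\gamma)\,a_i(h),\qquad\tilde v_i(h)=\gamma/4+(1-\gamma)\,\hat a_i(h).$$
Run the half-sample mechanism on the reports.

By VC uniform convergence and a union bound, with probability at least $1-\delta$ we have $|\hat a_i(h)-a_i(h)|\le\gamma/4$ for all $i$ and $h$. On this event,
$$v_i-\gamma/2\le\tilde v_i\le v_i,\qquad\tilde v_i\ge(1-\gamma)\,a_i.$$
Item 1 follows from lemma 5.1.

For item 2, draw one labeled point $(X_i,Y_i)$ uniformly from the sample of each group. Jensen's inequality gives
$$\mathbb E_{\boldsymbol\sigma}\max_h\sum_iw_i\sigma_i\tilde v_i(h)\ \le\ \mathbb E\max_h\sum_iw_i\sigma_i\mathbb 1[h(X_i)=Y_i]\ \le\ C_0\sqrt d\,\|\boldsymbol w\|_2$$
for an absolute constant $C_0$. The last step is Dudley's entropy bound for a VC class [Vershynin, 2018, chapter 8], applied with the probability measure that puts mass proportional to $w_i^2$ on $(X_i,Y_i)$.

The prescribed reports lie in $[\gamma/4,1]$. By lemma 5.1 and theorem 5.2, the true net welfare is at least
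$$(1-\gamma)\max_x\mathrm M_p(a(x);\boldsymbol w)-2\,(4/\gamma)^{1-p}\,C_0\sqrt d\,\|\boldsymbol w\|_2.$$
For $C$ large enough, the second term is at most $\gamma$. The total loss is then at most $2\gamma=\varepsilon$. When $p=0$, (1) gives $b_i=0$. ∎
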